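\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Limits of Representative Proxy Voting in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In representative proxy voting, proxies are placed before the voters are known and every voter delegates to the nearest one. A voter is \emph{$\theta$-represented} if its proxy's favorite candidate is within distance $\theta$ of its own. On the unit interval, $O(1/\theta)$ proxies represent everyone, however many candidates there are. We determine what remains of this guarantee when candidates and voters lie in a convex body of diameter one in $\R^d$, $d\ge2$. Suppose that the proxies may be placed anywhere and at random, but their number may not grow with the number of candidates. Outside a discrete set of values of $\theta\in(0,1)$, the supremum of the probabilities of representation that can be promised to every voter is exactly $1/M$, where $M$ is an explicit packing number. In the plane, $M=2$ for every $\theta\in(0,1)$. For a fixed body in $\R^d$, $M=\Theta(\theta^{2-d})$, and for a ball it is the size of an optimal spherical code in $\R^{d-1}$. Knowing the voters in advance does not raise the fraction that can be represented in the worst case. The order $\theta^{d-2}$ is already achieved by $O_d(\theta^{-4d})$ proxies placed on candidates. Finally, for the same values of $\theta$, boundedly many proxies can serve all voters deterministically if each may name $M$ candidates, and $M-1$ names do not suffice.
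\end{abstract}

\section{Introduction}

A body of representatives is useful when it is much smaller than both the electorate and the set of possible decisions. \citet{AFVX21} gave this idea a precise form. Candidates and voters are points, and a designer who sees only the candidates places a few proxies. Each voter hands its vote to the nearest proxy, who casts it for the candidate nearest to itself. The voter is well represented if this candidate is within distance $\theta$ of the one it would have chosen. For candidates in $[0,1]$, they showed that $O(1/\theta)$ proxies represent every possible voter. The number of candidates does not appear in the bound.

Budgets and policies, which motivate their model, usually have more than one dimension, and they asked what happens beyond the line. The guarantee cannot carry over unchanged. In the plane, the boundary between the supporters of two distant groups of candidates can bend many times, and a few proxies cannot follow it. The question is therefore how much representation a bounded number of proxies can provide.

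We answer this question for every convex body $X\subset\R^d$, apart from a discrete set of values of $\theta$ when $d\ge3$. The answer depends on a single integer. Call a finite subset of $X$ a \emph{flat tie} if it lies in a hyperplane and some point of $X$ is equidistant from all its members. Let $M(X,\theta)$ be the largest size of a flat tie whose members are pairwise at least $\theta$ apart.

The reason for the hyperplane is as follows. Voters are hard to represent where they are almost indifferent between distant candidates. If these candidates are far from every hyperplane, their convex hull takes up volume, and this limits the number of such places. A bounded number of proxies can deal with all of them. Flat ties take up no volume and can be repeated at arbitrarily many places, so at most of them a proxy has to guess.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
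\begin{tabular}{|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Probability of representation}} & \textbf{Names per proxy}\\
\cline{2-3}
\textbf{Dimension} & Restricted & Unrestricted & \textbf{to serve everyone}\\
\hline
$d=1$ \citep{AFVX21} & $1$ & $1$ & $1$\\
\hline
$d=2$ & $\Theta(1)$ & $1/2$ & $2$\\
$d\ge3$ & $\Theta(\theta^{d-2})$ & $1/M(X,\theta)$ & $M(X,\theta)$\\
 & (Theorem~\ref{thm:restricted}, Prop.~\ref{prop:lower}) & (Corollary~\ref{cor:exact}) & (Theorem~\ref{thm:list})\\
\hline
\end{tabular}
\caption{What is possible with a number of proxies independent of the number of candidates. Probabilities are suprema, and implied constants may depend on $X$. The last two entries for $d\ge3$ exclude a discrete set of values of $\theta$.}
\label{tab:results}
\end{table}

\paragraph{Our Contributions}
Let the candidates and voters lie in a convex body $X\subset\R^d$ of diameter one, where $d\ge2$, and let $\theta\in(0,1)$. Table~\ref{tab:results} collects the results.

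\begin{itemize}
\item Our main result is an exact threshold for proxies that can be placed anywhere. There is a lottery over arrangements of boundedly many proxies, chosen without seeing the voters, that represents each voter with probability at least $(1-\eps)/M(X,\theta)$ (Theorem~\ref{thm:unrestricted}). Outside a discrete set of values of $\theta$, no bounded number of proxies can always represent more than a $1/M(X,\theta)+\eps$ fraction of an electorate, even a known one (Proposition~\ref{prop:lower}).

\item In the plane the threshold is one half, for every $X$ and every $\theta$. From dimension three on it tends to zero with $\theta$, at the rate $\theta^{d-2}$. When $X$ is a ball, the threshold is given by spherical codes. For example, for $\theta$ just below $1/2$ it is the reciprocal of the kissing number of $\R^{d-1}$ (Corollary~\ref{cor:exact}).

\item If proxies must be placed on candidates, a simple lottery with $O_d(\theta^{-4d})$ proxies achieves the optimal order $\theta^{d-2}$ (Theorem~\ref{thm:restricted}).

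\item The same integer governs a deterministic guarantee. If each freely placed proxy may publish a shortlist of $M(X,\theta)$ candidates, then boundedly many proxies give every voter a name within $\theta$ of its favorite. Outside the same discrete set, shorter lists fail. In the plane, two names and $(2/\theta)^{O(1)}$ proxies suffice (Theorem~\ref{thm:list}).
\end{itemize}

\section{Related Work}

The model, including the distinction between restricted and unrestricted positioning, is due to \citet{AFVX21}. All their results concern the line. They observe that a bisector between two distant adjacent candidates must also be a bisector between proxies, and our impossibility result grows out of this observation. We know of no earlier guarantee for their notion of representation in dimension two or more that is independent of the number of candidates.

Other work on proxies is mostly about outcomes. \citet{CMMMO17} draw proxies at random from the electorate, \citet{BM23} study strategic proxies on the line, and \citet{AFLMP23} study delegation by voters with incomplete approval ballots. \citet{SSX22} use $\eps$-nets to find small committees in Euclidean elections that contain a highly ranked candidate for each voter. A highly ranked candidate can be far from the voter's favorite, so their guarantee does not give $\theta$-representation.

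Geometrically, our problem resembles nearest-neighbor condensation \citep{Hart68}, in which one seeks few points that reproduce a classification. Exact reproduction has been studied both for subsets of the data \citep{Eppstein21,RW23} and for freely placed points in the plane \citep{Aloupis13,Bishop16}. There the number of points grows with the complexity of the boundary. The device of placing points on a common sphere, so that their Voronoi cells are cones, appears in this literature; see \citet{Aloupis13}.

Two further ideas in our proofs have known relatives. A convex function has a full-dimensional subdifferential at only countably many points (see \citealp{AAC92}), and Lemma~\ref{lem:junctions} is a finite, quantitative form of this fact. Skipping long ranges of scales in which nothing changes is standard for approximate Voronoi diagrams \citep{HarPeled01,AMM09}. Those diagrams approximate the \emph{distance} to the nearest candidate, whereas we must approximate its \emph{location}.

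\section{Preliminaries}

Throughout, $d\ge2$, $\theta\in(0,1)$, and $X\subset\R^d$ is a compact convex set with nonempty interior and diameter one. Distances are Euclidean. We write $X_\gamma$ for the set of points within distance $\gamma$ of $X$. A \emph{$\delta$-grid} is a partition of $\R^d$ into congruent half-open cubes, called \emph{cells}, of diameter $\delta$. A set is \emph{$\theta$-separated} if its points are pairwise at distance at least $\theta$.

\paragraph{Candidates and voters:} The candidates form a finite nonempty set $\C\subset X$. A voter is any point of $X$. A \emph{favorite} of a point $x\in\R^d$ is a candidate nearest to $x$.

\paragraph{Proxies:} An \emph{arrangement} is a finite nonempty set $\P\subset\R^d$. It is \emph{restricted} if $\P\subseteq\C$. The arrangement \emph{$\theta$-represents} a voter $v$ if every favorite of every proxy nearest to $v$ is within distance $\theta$ of some favorite of $v$. In the absence of ties this is the condition of \citet{AFVX21}. Our impossibility result does not depend on how ties are broken.

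\begin{definition}[\textbf{Representation threshold}]
Let $\rho(X,\theta)$ be the supremum of the numbers $\pi$ for which there is an integer $k$ with the following property. For every candidate set $\C\subset X$, some lottery over arrangements of at most $k$ proxies $\theta$-represents each voter $v\in X$ with probability at least $\pi$.
\end{definition}

Such a lottery represents an expected fraction at least $\pi$ of any electorate. Hence, if the electorate is known, some single arrangement represents at least that fraction.

\begin{definition}[\textbf{Flat ties}]
A \emph{flat tie} is a finite subset of $X$ that lies in a hyperplane and whose points all have the same distance from some point of $X$. Let $M(X,\theta)$ be the largest size of a $\theta$-separated flat tie. Let $M^+(X,\theta)$ be the largest size of a flat tie whose pairwise distances strictly exceed $\theta$. We call $\theta$ \emph{generic} if $M(X,\theta)=M^+(X,\theta)$.
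\end{definition}

The function $M(X,\cdot)$ is finite, integer-valued and nonincreasing. A limit of flat ties is a flat tie, so by compactness
\begin{equation}\label{eq:left}
M(X,\theta')=M(X,\theta)\quad\text{for all }\theta'<\theta\text{ sufficiently close to }\theta.
\end{equation}
Its limit from the right is $M^+(X,\theta)$. The non-generic values of $\theta$ are thus its jumps, and they can accumulate only at $0$.

\subsection*{Basic Properties and Examples}

A flat tie lies on a $(d-2)$-dimensional sphere of radius at most one. Conversely, every finite subset of the equator of a ball inside $X$ is a flat tie. So for fixed $X$, both $M$ and $M^+$ are $\Theta(\theta^{2-d})$.

\begin{example}[\textbf{The plane}]\label{ex:plane}
A line meets a circle in at most two points, and the endpoints of a diameter of $X$ form a flat tie. Hence $M=M^+=2$ for every $\theta\in(0,1)$ when $d=2$.
\end{example}

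\begin{example}[\textbf{The ball}]\label{ex:ball}
If $X$ is a ball, then $M(X,\theta)$ is the largest size of a $\theta$-separated subset of a sphere of diameter one in $\R^{d-1}$. Indeed, such a set can be put on the equator of $X$. Conversely, a flat tie with at least two points lies on the boundary of a $(d-1)$-dimensional ball $B$, and inside a ball $D$ of diameter one in the same hyperplane. Move each of its points directly away from the center of $B$ until it reaches the boundary of $D$. No distance decreases, because the nearest-point map onto $B$ is $1$-Lipschitz and undoes the move.
\end{example}

Our constructions work with candidates that are almost favorites. For $c\in\C$, $x\in\R^d$ and $r\ge0$, put
\[
g_c(x)=|x-c|^2-\dist(x,\C)^2,\qquad N(x,r)=\{c\in\C: g_c(x)\le r\}.
\]
Thus $N(x,0)$ is the set of favorites of $x$. The second part of the next lemma says that a small move makes a proxy vote close to any one of its almost-favorites.

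\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $N(x,r)\subseteq N(y,r+2|x-y|)$ for all $x,y\in\R^d$.
\item Let $c\in N(p,r)$ and $p'=p+\lambda(c-p)$, where $0<\lambda\le1$. Then every $c'\in N(p',r')$ satisfies $\lambda|c-c'|^2\le r+r'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g_c$ is the maximum over $c'\in\C$ of the affine functions $|x-c|^2-|x-c'|^2$, whose gradients have length $2|c-c'|\le2$. This proves (a). For (b), the affine function $f(x)=|x-c'|^2-|x-c|^2$ satisfies $f(p)\ge-r$, $f(c)=|c-c'|^2$, and $(1-\lambda)f(p)+\lambda f(c)=f(p')\le r'$.
\end{proof}

We now show that a bounded number of points account for all near-ties that are not almost flat.

\begin{lemma}[\textbf{Junctions}]\label{lem:junctions}
For every $\C$ and every $\gamma\in(0,1)$ there is a set $J\subset\R^d$ of $O_d(\gamma^{-d})$ points, one of which is a candidate, with the following property. For every $x\notin J$, the convex hull of $N(x,\gamma\dist(x,J))$ contains no ball of radius $2\gamma$.
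\end{lemma}
\begin{proof}
Let $O$ be the set of vertices of a $\gamma$-grid that lie in $\conv\C$. For $o\in O$, consider
\[
\phi_o(x)=\min_{c\in\C}\big(|x-c|^2-|x-o|^2\big).
\]
This is a minimum of finitely many affine functions. Some convex combination of them is constant, since $o\in\conv\C$. So $\phi_o$ is bounded above and attains its maximum at a point $q_o$. Let $J$ consist of these points and one candidate.

Let $x\notin J$ and $r=\gamma\dist(x,J)$. Suppose that $\conv N(x,r)$ contains a ball of radius $2\gamma$. Then it contains the ball of radius $\gamma$ about some $o\in O$. Write $q=q_o$. For $c\in N(x,r)$,
\[
|q-c|^2-|q-o|^2\ \ge\ \phi_o(q)\ \ge\ \phi_o(x)\ \ge\ |x-c|^2-|x-o|^2-r,
\]
which simplifies to $2\langle q-x,c-o\rangle\le r$. This inequality extends to the convex hull, and so to the point $o+\gamma(q-x)/|q-x|$. We get $2\gamma|q-x|\le r\le\gamma|q-x|$, which is impossible because $x\ne q$.
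\end{proof}

We call the points of $J$ \emph{junctions} and write $s(x)=\dist(x,J)$. The function $s$ is $1$-Lipschitz and is at most $2$ on $X_\gamma$. A set of the form $N(x,\gamma s(x))$ with $x\in X_\gamma\setminus J$ is called \emph{thin}.

\begin{lemma}[\textbf{Thin sets are small}]\label{lem:thin}
\begin{enumerate}[(a)]
\item If $\gamma\le\delta^2\le1$, a thin set meets $O_d(\delta^{2-d})$ cells of a $\delta$-grid.
\item Let $\theta'\in(0,1)$. If $\gamma$ is small enough in terms of $X$ and $\theta'$ alone, every $\theta'$-separated subset of a thin set has at most $M(X,\theta')$ points. For $d=2$ it is enough that $\gamma/\theta'^2$ is below an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=N(x,\gamma s(x))$ be thin. Its points are within distance $2$ of $x$, and their squared distances from $x$ differ by at most $2\gamma$.

(a) Every convex body in $\R^d$ contains an ellipsoid whose $d$-fold dilation about its center contains the body \citep{John48}. By Lemma~\ref{lem:junctions}, $S$ therefore lies within $2d\gamma$ of a hyperplane $H$. Project $x$ and $S$ onto $H$. The squared distances from the image of $x$ to the images of the points of $S$ differ by $O_d(\gamma)$, so the distances differ by $O_d(\sqrt\gamma)$. Hence $S$ lies within $O_d(\sqrt\gamma)$ of a $(d-2)$-dimensional sphere of radius between $0$ and $2$. This gives (a). When $d=2$ the sphere has at most two points, which gives the last sentence of (b).

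(b) Otherwise there are $\theta'$-separated sets of $M(X,\theta')+1$ points inside thin sets, for candidate sets that may vary, with $\gamma\to0$. Pass to a subsequence along which these points and $x$ converge. The limit points lie in $X$, are $\theta'$-separated, and are equidistant from a point of $X$. Their convex hull has empty interior by Lemma~\ref{lem:junctions}. They form a flat tie that is too large.
\end{proof}

\section{Restricted Positioning of Proxies}

We begin with proxies placed on candidates, where the junctions lead directly to a guarantee of the right order.

\begin{theorem}[\textbf{Guarantee under restricted positioning}]\label{thm:restricted}
For every candidate set $\C\subset X$, there is a lottery over restricted arrangements of $O_d(\theta^{-4d})$ proxies that $\theta$-represents each voter in $X$ with probability $\Omega_d(\theta^{d-2})$.
\end{theorem}
\begin{proof}
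Take junctions for $\gamma=\theta^2$. Fix a $\theta$-grid of \emph{coarse} cells, and subdivide them into \emph{fine} cubes of diameter between $\gamma/4$ and $\gamma/2$. For each junction $q$ and each fine cube that meets $\C$, nominate a candidate of that cube that is nearest to $q$. There are $O_d(\gamma^{-2d})$ nominees.

By Lemma~\ref{lem:thin}(a), a thin set meets at most $n=O_d(\theta^{2-d})$ coarse cells, where we may take $n\ge2$. Keep each coarse cell independently with probability $1/n$, and put a proxy on every nominee in a kept cell. If there is none, use one arbitrary candidate.

Fix a voter $v$ with a favorite $c'$. Let $q$ be a junction nearest to $v$, and let $c$ be the nominee of $q$ in the fine cube of $c'$. Then
\[
g_c(v)=|q-c|^2-|q-c'|^2+2\langle v-q,c'-c\rangle\le\gamma s(v).
\]
If $v\in J$, then $c$ is a favorite of $v$, and $v$ is represented whenever the coarse cell of $c$ is kept. Otherwise $S=N(v,\gamma s(v))$ is thin and contains $c$. With probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$, the coarse cell of $c$ is the only kept cell that meets $S$. In that event, a nearest proxy of $v$ is at least as close to $v$ as $c$ is. It therefore belongs to $S$, and so lies in the same coarse cell as $c$ and $c'$. It votes for itself, and is within $\theta$ of $c'$.
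\end{proof}

Each point $q_o$ in Lemma~\ref{lem:junctions} solves a linear program in $d+1$ variables, so this lottery is easy to sample. Since $M^+=\Theta(\theta^{2-d})$, the next result shows that its order is optimal for every fixed $X$, even among unrestricted arrangements.

\begin{prop}[\textbf{Impossibility, even for a known electorate}]\label{prop:lower}
Let $M^+=M^+(X,\theta)$. For every $n$ there are $nM^+$ candidates and $nM^+$ voters in $X$, each voter with a unique favorite, such that every arrangement of $k$ proxies in $\R^d$ $\theta$-represents at most a fraction
\[
\frac1{M^+}+\frac dn\binom k2
\]
of the voters. Consequently $\rho(X,\theta)\le1/M^+$.
\end{prop}
\begin{proof}
Take a flat tie $a_1,\dots,a_{M^+}$ with pairwise distances greater than $\theta$, equidistant from $x\in X$. Note that $M^+\ge2$. After a slight contraction towards an interior point of $X$, all these points are interior. Choose coordinates with last unit vector $e_d$ such that $a_j\perp e_d$ and $|a_j|=R>0$ for all $j$, and $x=he_d$. For distinct small reals $t_1,\dots,t_n$, define
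\[
x_i=(h+t_i)e_d,\qquad c_{ij}=\sqrt{1+2ht_i/R^2}\;a_j+t_ie_d .
\]
The $c_{ij}$ are the candidates. If the $t_i$ are small enough, then all these points are interior to $X$, and candidates with different second indices are more than $\theta$ apart. Moreover,
\[
|x_l-c_{ij}|^2=R^2+h^2+2ht_l+(t_l-t_i)^2,
\]
so the favorites of $x_l$ are exactly $c_{l1},\dots,c_{lM^+}$.

For each $i$, translate $x_i$ and its favorites together by a small vector. The properties just listed persist, and we can arrange that no $d+1$ of the points $x_i$ lie in a hyperplane. The voters are $v_{ij}=x_i+\lambda(c_{ij}-x_i)$, and those with first index $i$ form \emph{group} $i$. By Lemma~\ref{lem:basic}(b), the unique favorite of $v_{ij}$ is $c_{ij}$. Affine independence is an open condition, so for small $\lambda>0$ no hyperplane meets the convex hulls of $d+1$ groups.

Now fix $k$ proxies. Their bisectors meet the convex hulls of at most $d\binom k2$ groups. In any other group, all voters have the same unique nearest proxy. No candidate is within $\theta$ of the favorites of two voters of one group, so at most one voter of such a group is represented. This proves the bound. Averaging it over a lottery and letting $n\to\infty$ gives $\rho\le1/M^+$.
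\end{proof}

\section{Unrestricted Positioning of Proxies}

The lottery of Theorem~\ref{thm:restricted} loses a constant factor, because its random choices ignore which candidates are tied near a given voter. Freely placed proxies can avoid this loss.

\begin{theorem}[\textbf{Guarantee under unrestricted positioning}]\label{thm:unrestricted}
For every $\eps\in(0,1)$ there is an integer $k=k(X,\theta,\eps)$ with the following property. For every candidate set $\C\subset X$, some lottery over arrangements of at most $k$ proxies $\theta$-represents each voter in $X$ with probability at least $(1-\eps)/M(X,\theta)$. For $d=2$ one can take $k=(2/\theta)^{O(1/\eps)}$.
\end{theorem}

We outline the construction here. The full proof is in Appendices~\ref{app:holes} and~\ref{app:main}.

\begin{proof}[Proof Sketch]
The \emph{type} of a point $x$ is the set of grid cells that contain its almost-favorites, with a tolerance proportional to $s(x)$. By Lemma~\ref{lem:thin}, each type has at most $M=M(X,\theta)$ cells that together come within $\theta$ of all the others. For each type we draw one of these cells, once for the whole space. A proxy of that type moves slightly towards an almost-favorite in the drawn cell, and then votes sincerely for a candidate close to it.

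The moves may change which proxy is nearest to a voter, and this could bias the draw against that voter. We therefore start proxies only at \emph{stable} points, whose type is unchanged when the tolerance is multiplied by a large factor. Nearby stable points have the same type. All proxies that compete for a stable voter thus follow the same draw, and it does not matter which of them wins. A random tolerance makes any given point stable with high probability.

Finally, the spacing of the proxies should be proportional to $s$, which would take infinitely many proxies near a junction. But outside a bounded number of ranges of scales, preferences near a junction depend essentially only on the direction from it. We leave the remaining annuli empty and serve their voters from the bounding spheres.
\end{proof}

Theorem~\ref{thm:unrestricted} and Proposition~\ref{prop:lower}, with Examples~\ref{ex:plane} and~\ref{ex:ball}, give our main conclusion.

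\begin{corollary}[\textbf{Exact threshold}]\label{cor:exact}
For every $\theta\in(0,1)$ we have $1/M(X,\theta)\le\rho(X,\theta)\le1/M^+(X,\theta)$. In particular, $\rho(X,\theta)=1/M(X,\theta)$ for every generic $\theta$. Moreover:
\begin{enumerate}[(a)]
\item If $d=2$, then $\rho(X,\theta)=1/2$ for all $\theta\in(0,1)$.
\item If $X$ is a ball in $\R^3$ and $\pi/\arcsin\theta$ is not an integer, then $\rho(X,\theta)=1/\lfloor\pi/\arcsin\theta\rfloor$.
\item If $X$ is a ball in $\R^d$ and $\theta<1/2$ is sufficiently close to $1/2$, then $1/\rho(X,\theta)$ is the kissing number of $\R^{d-1}$.
\end{enumerate}
\end{corollary}

For (b), a regular $n$-gon inscribed in a circle of diameter one has side $\sin(\pi/n)$. For (c), a chord of length $1/2$ subtends an angle of $60^\circ$, and we apply \eqref{eq:left}. The known kissing numbers \citep{CS99,Musin08} give the thresholds $1/6$, $1/12$, $1/24$, $1/240$ and $1/196560$ in dimensions $3$, $4$, $5$, $9$ and $25$.

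\section{Proxies with Shortlists}

A guarantee for all voters at once can be recovered if voters keep a small part of the decision. Let each proxy publish a \emph{shortlist} of candidates, from which its voters choose. A voter is \emph{served} if the shortlist of each of its nearest proxies contains a candidate within $\theta$ of a favorite of the voter.

\begin{theorem}[\textbf{Optimal shortlists}]\label{thm:list}
There is an integer $k=k(X,\theta)$ such that, for every candidate set $\C\subset X$, some unrestricted arrangement of at most $k$ proxies with shortlists of size at most $M(X,\theta)$ serves every voter in $X$. For $d=2$ one can take $k=(2/\theta)^{O(1)}$. No such $k$ exists for shortlists of size less than $M^+(X,\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:list}. In the plane, then, a voter who consults its nearest proxy needs to make only one further binary choice, however small $\theta$ is. In three dimensions the number of options must grow like $1/\theta$.

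\section{Concluding Remarks}

With a number of proxies independent of the number of candidates, the share of voters that can be represented is one on the line, one half in the plane, and of order $\theta^{d-2}$ in a fixed convex body in $\R^d$. For generic $\theta$, repeated flat ties are the only obstacle.

Several questions remain. We have determined the restricted threshold only up to a constant factor, even in the plane. At non-generic $\theta$ we have only the two bounds of Corollary~\ref{cor:exact}. The number of proxies in Theorem~\ref{thm:unrestricted} is large, and we do not know whether a polynomial dependence on $1/\eps$ is possible. Finally, our positive results use the assumption that the voters lie in $X$. On the line this assumption costs nothing, and it would be useful to know the threshold when voters range over all of $\R^d$.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}

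\section{Skipping Scales Around the Junctions}\label{app:holes}

This construction is used for both Theorem~\ref{thm:unrestricted} and Theorem~\ref{thm:list}. Fix $\C$, a number $\gamma\in(0,1)$, and junctions $J$ as in Lemma~\ref{lem:junctions}. Fix also $0<\eta\le\gamma/28$ and $\xi\in[1,2]$.

\paragraph{Critical values.}
Take an $\eta$-grid. The following numbers are \emph{critical}: $0$ and $1$, the distances between junctions, and the numbers $\min_{c\in\C\cap K}g_c(q)$, where $q\in J$ and $K$ is a cell that meets $\C$. There are $O_d(\eta^{-2d})$ of them. A \emph{gap} is a pair $(a,b)$ of consecutive critical values with $a<b\le1$. For every gap and every $q\in J$,
\begin{equation}\label{eq:gap}
\text{if }r<b,\text{ then each candidate in }N(q,r)\text{ is within }\eta\text{ of a candidate in }N(q,a).
\end{equation}
This holds because the minimum of $g_c(q)$ over the cell of such a candidate is critical and less than $b$.

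\paragraph{Holes and rims.}
A gap is \emph{wide} if $a\le\eta\gamma b/40$. For a wide gap, being within distance $a$ is an equivalence relation on $J$, and junctions in different classes are at least $b$ apart. Choose a \emph{leader} $q$ in each class, and put
\[
\alpha=2a/\eta,\qquad \beta=\xi\gamma b/10 .
\]
Then $\alpha\le\beta/2$ and $\beta\le\min(\gamma,b/5)$. The \emph{hole} of $q$ for this gap is $\{x:\alpha<|x-q|<\beta\}$. Its \emph{rims} are the sphere of radius $\beta$ about $q$ and, if $\alpha>0$, the sphere of radius $\alpha$. Its \emph{collar} is
\[
\{x\ne q: a/\eta\le|x-q|\le2b/5\}.
\]
The collar does not depend on $\xi$, and it includes all positive radii in $[\alpha/2,2\beta]$. The first gap has $a=0$ and is wide. So every junction is the center of an \emph{innermost} hole, which is a punctured ball.

For $x$ in the collar, a nearest junction belongs to the class of $q$. Hence $|x-q|-a\le s(x)\le|x-q|$, and in particular
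\begin{equation}\label{eq:collar}
|x-q|/2\le s(x)\le|x-q|\qquad\text{and}\qquad a<s(x)<b.
\end{equation}
Collars of different gaps are disjoint by \eqref{eq:collar}. Collars of the same gap are disjoint because leaders are at least $b$ apart. Let $Y$ be the set of points of $X_\gamma$ that are neither junctions nor in a hole.

\begin{lemma}[\textbf{Small nets}]\label{lem:net}
Every $Z\subseteq Y$ has a subset of at most $\eta^{-O_d(1)}$ points, called a \emph{net} of $Z$, such that each $z\in Z$ is within $\eta s(z)$ of a net point. If $z$ lies on a rim, this net point can be taken on the same rim.
\end{lemma}
\begin{proof}
We first show that for $x\in Y$, the number $s(x)$ is within a factor $40/(\eta\gamma)$ of a positive critical value. This is clear if $1\le s(x)\le2$. Otherwise $a\le s(x)<b$ for some gap. If the gap is not wide, then $s(x)>\eta\gamma b/40$. If it is wide, let $q$ be the leader of the class of a junction nearest to $x$, so that $s(x)\le|x-q|\le s(x)+a$. Since $x$ is outside the hole of $q$, either $0<s(x)\le2a/\eta$ or $s(x)\ge\beta-a\ge\gamma b/20$. This proves the claim.

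Thus $s(Y)$ meets $\eta^{-O_d(1)}$ intervals $[2^j,2^{j+1})$. Partition $Z$ according to this interval and a nearest junction. Each part lies in a ball of radius $2^{j+1}$, so it splits into $O_d(\eta^{-d})$ nonempty sets of diameter at most $\eta2^j$. Select one point from each. Do the same for the intersection of $Z$ with each of the $\eta^{-O_d(1)}$ rims.
\end{proof}

\begin{lemma}[\textbf{Only the direction matters}]\label{lem:ray}
Let $x$ and $x'$ lie in one collar, on a common ray from its center $q$. Then every favorite of $x'$ is within $\eta$ of a candidate in $N(x,12\eta s(x))$.
\end{lemma}
\begin{proof}
Write $x=q+tu$ and $x'=q+t'u$ with $|u|=1$. Let $c'$ be a favorite of $x'$ and $w'$ a favorite of $x$. Both lie in $N(q,4b/5)$ by Lemma~\ref{lem:basic}(a). By \eqref{eq:gap} there are $c,w\in N(q,a)$ with $|c-c'|\le\eta$ and $|w-w'|\le\eta$. We have
\[
0\ge|x'-c'|^2-|x'-w|^2\ge-a+2t'\langle u,w-c'\rangle .
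\]
Since $a\le\eta t'$, this gives $\langle u,w-c'\rangle\le\eta/2$. Therefore
\[
g_c(x)=|x-c|^2-|x-w'|^2\le a+2t\langle u,w'-c\rangle\le\eta t+2t(\eta/2+2\eta)=6\eta t,
\]
and $t\le2s(x)$ by \eqref{eq:collar}.
\end{proof}

\paragraph{Shadows.}
Let $v\in X\setminus J$ be a voter. If $v\in Y$, its only \emph{shadow} is $v$ itself. If $v$ lies in a hole, its shadows are its radial projections onto the one or two rims of that hole. They are within $\beta\le\gamma$ of $v$, so they belong to $Y$. By Lemma~\ref{lem:ray}, for each shadow $\hat v$,
\begin{equation}\label{eq:shadow}
\text{every favorite of }v\text{ is within }\eta\text{ of a candidate in }N(\hat v,12\eta s(\hat v)).
\end{equation}

\begin{lemma}[\textbf{Voters follow their shadows}]\label{lem:follow}
Let $\P$ avoid $J$ and all holes. Let $v$ be a voter in a hole and $p\in\P$ a proxy nearest to $v$. Let $\hat v$ be the shadow on $p$'s side of the hole: the inner one if $|p-q|\le\alpha$, and the outer one if $|p-q|\ge\beta$. Then $|p-\hat v|\le|p_0-\hat v|$ for every $p_0\in\P$ on the rim of $\hat v$.
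\end{lemma}
\begin{proof}
Put the center $q$ at the origin and write $v=\lambda\hat v$ with $\lambda>0$. For every point $y$,
\[
|v-y|^2=\lambda|\hat v-y|^2+(1-\lambda)\big(|y|^2-|\hat v|^2\big)+|v-\hat v|^2 .
\]
The middle term is zero for $y=p_0$. It is nonnegative for $y=p$, because its two factors are both nonpositive on the inner side and both nonnegative on the outer side. Now use $|v-p|\le|v-p_0|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unrestricted}}\label{app:main}

\paragraph{Parameters.}
Write $M=M(X,\theta)$. By \eqref{eq:left}, choose $\delta>0$ such that $\theta'=\theta-5\delta$ is positive and $M(X,\theta')=M$. Choose $\gamma\le\min(\delta^2,\eps/10)$ small enough for Lemma~\ref{lem:thin}(b). Fix a $\delta$-grid; in this proof, ``cell'' refers to this grid. By Lemma~\ref{lem:thin}(a), a thin set meets at most $n=O_d(\delta^{2-d})$ cells. Put
\[
L=\lceil2n/\eps\rceil,\qquad r_j=\gamma(\delta^2/400)^j\quad(0\le j\le L),\qquad\eta=r_L/28 .
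\]
None of these parameters depends on $\C$.

Draw $\xi$ uniformly from $\{1+j\gamma: j=0,\dots,\lfloor1/\gamma\rfloor\}$, and form the holes and the set $Y$ of Appendix~\ref{app:holes}. Independently, draw $i$ uniformly from $\{1,\dots,L\}$ and put
\[
r=r_i,\qquad R=r_{i-1},\qquad\mu=4r/\delta^2=R/100 .
\]

\paragraph{Stable points.}
For $x\in Y$, let $F(x,t)$ be the set of cells that meet $N(x,t\,s(x))$. The \emph{type} of $x$ is $F(x,r)$, and $x$ is \emph{stable} if $F(x,r)=F(x,R)$. The sets $F(x,r_j)$ are nested and have at most $n$ elements. So, for fixed $\xi$ and $x\in Y$,
\begin{equation}\label{eq:stable}
\Pr[x\text{ is not stable}]\le n/L\le\eps/2 .
\end{equation}
We claim that
\begin{equation}\label{eq:same}
\text{stable points }x,y\text{ with }|x-y|\le Rs(x)/8\text{ have the same type.}
\end{equation}
Indeed, $\frac78s(x)\le s(y)\le\frac98s(x)$ and $r\le R/2$. Lemma~\ref{lem:basic}(a) then gives $N(x,rs(x))\subseteq N(y,Rs(y))$ and $N(y,rs(y))\subseteq N(x,Rs(x))$. By stability, each type contains the other.

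\paragraph{One draw for each type.}
For each type $F$ that occurs, fix a point $x\in Y$ of that type and a maximal $\theta'$-separated subset of $N(x,rs(x))$. Let $\Lambda(F)\subseteq F$ be the set of cells that meet this subset. By Lemma~\ref{lem:thin}(b), $1\le|\Lambda(F)|\le M$. By maximality,
\begin{equation}\label{eq:cover}
\text{each }K\in F\text{ has a }K'\in\Lambda(F)\text{ with }|y-y'|\le\theta'+2\delta\text{ for all }y\in K,\ y'\in K'.
\end{equation}
Given $\xi$ and $i$, draw a cell $\chi(F)$ uniformly from $\Lambda(F)$ for each $F$.

\paragraph{The arrangement.}
Take a net of the set of stable points (Lemma~\ref{lem:net}), and call its elements \emph{sites}. Each site $p$ yields one proxy $p^*$, as follows. Choose $c_p\in N(p,rs(p))$ in the cell $\chi(F(p,r))$, and set
\[
p'=p+\lambda(c_p-p),\qquad\lambda=2rs(p)/\delta^2\le\mu .
\]
Since $|c_p-p|\le2$, we have $|p'-p|\le\mu s(p)$. In particular, the segment $[p,p']$ avoids $J$.

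If this segment meets no rim, then it enters no hole, and we put $p^*=p'$. Suppose that it meets a rim of radius $t$ at a point $z$. Its length is at most $\mu s(z)/(1-\mu)\le t/99$, so it stays inside the collar and meets no other rim. In this case let $p^*$ be the radial projection of $p'$ onto that rim, and note that $|p^*-p'|\le|z-p'|$. In both cases,
\begin{equation}\label{eq:move}
|p^*-p|\le2\mu s(p).
\end{equation}
Let $\P$ be the set of all the points $p^*$. It has at most $\eta^{-O_d(1)}$ elements and avoids $J$ and all holes. A site on a rim yields a proxy on the same rim. (If there is no stable point, use one arbitrary proxy; this case does not arise in the good events below.)

Every favorite of $p^*$ is within $\eta$ of a candidate in $N(p',12\eta s(p'))$. This is trivial if $p^*=p'$, and is Lemma~\ref{lem:ray} otherwise. Since $12\eta s(p')\le24\eta s(p)\le rs(p)$, Lemma~\ref{lem:basic}(b) puts that candidate within $\delta$ of $c_p$. Hence
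\begin{equation}\label{eq:vote}
\text{every favorite of }p^*\text{ is within }\delta+\eta\text{ of }c_p.
\end{equation}

\paragraph{Voters outside $J$.}
Fix $v\in X\setminus J$. Let $\hat v$ be a shadow nearest to $v$; it depends only on $\xi$. Call $\xi$ \emph{bad} if $v$ lies in a hole with two rims and its distances to them differ by at most $\gamma\beta$, that is,
\[
\big|\,2|v-q|-\alpha-\beta\,\big|\le\gamma\beta .
\]
The voter lies in at most one collar, and $\beta=\xi\gamma b/10$. So the bad values of $\xi$ lie in an interval of length $4\gamma$, and have probability at most $5\gamma\le\eps/2$. By \eqref{eq:stable}, with probability at least $1-\eps$, $\xi$ is not bad and $\hat v$ is stable. Fix such $\xi$ and $i$, and let $F$ be the type of $\hat v$.

We show that, \emph{whatever the draws $\chi$}, each proxy $p^*$ nearest to $v$ comes from a site of type $F$. There is a site $p_0$ within $\eta s(\hat v)$ of $\hat v$, on the same rim if $\hat v$ is on one. By \eqref{eq:move},
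\[
|p_0^*-\hat v|\le\big(\eta+2\mu(1+\eta)\big)s(\hat v)\le3\mu s(\hat v).
\]
We claim that also $|p^*-\hat v|\le3\mu s(\hat v)$. This is immediate if $v=\hat v$. If $v$ is in a hole, then $3\mu s(\hat v)\le\gamma\beta$. Because $\xi$ is not bad, every proxy on the other side of the hole is farther from $v$ than $p_0^*$ is. So $p^*$ is on the side of $\hat v$, and Lemma~\ref{lem:follow} proves the claim.

Using \eqref{eq:move} again, with $s(p)\le s(\hat v)+|p-\hat v|$, we obtain
\[
|p-\hat v|\le\frac{5\mu}{1-2\mu}\,s(\hat v)\le\frac R8\,s(\hat v).
\]
By \eqref{eq:same}, $p$ has type $F$, and so $c_p\in\chi(F)$.

Fix a favorite $c_v$ of $v$. By \eqref{eq:shadow} and $12\eta\le r$, it is within $\eta$ of a candidate in some cell $K\in F$. Let $K'\in\Lambda(F)$ be as in \eqref{eq:cover}. With probability at least $1/M$ we have $\chi(F)=K'$. In that event, by \eqref{eq:vote}, every favorite of every proxy nearest to $v$ is within
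\[
(\delta+\eta)+(\theta'+2\delta)+\eta\le\theta'+5\delta=\theta
\]
of $c_v$. Thus $v$ is represented with probability at least $(1-\eps)/M$.

\paragraph{Voters in $J$.}
Let $v\in X\cap J$. Given $\xi$, fix a point on the rim of the innermost hole of $v$. This point belongs to $Y$, and it is stable with probability at least $1-\eps/2$. In that event the rim carries a proxy, so all proxies nearest to $v$ lie on it. Their favorites belong to $N(v,2\beta)$. By \eqref{eq:gap} with $a=0$, each is within $\eta\le\theta$ of a favorite of $v$.

\paragraph{The number of proxies.}
The bound $\eta^{-O_d(1)}$ depends only on $X$, $\theta$ and $\eps$. For $d=2$, Example~\ref{ex:plane} and Lemma~\ref{lem:thin} allow $\delta=\theta/10$, $\gamma=\Theta(\min(\theta^2,\eps))$ and $n=O(1)$. Then $L=O(1/\eps)$ and $1/\eta=(2/\theta)^{O(1/\eps)}$. \qed

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

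By \eqref{eq:left}, choose $\theta'\in(0,\theta)$ with $M(X,\theta')=M(X,\theta)$. Choose $\gamma\le\theta-\theta'$ small enough for Lemma~\ref{lem:thin}(b). Apply Appendix~\ref{app:holes} with $\eta=\gamma/28$ and $\xi=1$, and let $\P$ be a net of $Y$. It has at most $\eta^{-O_d(1)}$ points. For $d=2$ we may take $\theta'=\theta/2$ and $\gamma=\Theta(\theta^2)$, which gives $(2/\theta)^{O(1)}$ points. The shortlist of $p\in\P$ is a maximal $\theta'$-separated subset of the thin set $N(p,\gamma s(p))$. It has at most $M(X,\theta)$ names.

Let $p$ be a proxy nearest to a voter $v\notin J$. By Lemmas~\ref{lem:net} and~\ref{lem:follow}, some shadow $\hat v$ satisfies $|p-\hat v|\le\eta s(\hat v)$. In particular $s(\hat v)\le2s(p)$. By \eqref{eq:shadow} and Lemma~\ref{lem:basic}(a), every favorite of $v$ is within $\eta$ of a candidate in
\[
N(\hat v,12\eta s(\hat v))\subseteq N(p,14\eta s(\hat v))\subseteq N(p,\gamma s(p)).
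\]
By maximality, that candidate is within $\theta'$ of a name on the shortlist of $p$. Since $\theta'+\eta\le\theta$, the voter is served.

If $v\in J$, its nearest proxies lie on the rim of its innermost hole. Their shortlists are contained in $N(v,3\beta)$, and $3\beta<b$. By \eqref{eq:gap} with $a=0$, each name is within $\eta$ of a favorite of $v$.

For the last assertion, take the instance of Proposition~\ref{prop:lower} with $n>d\binom k2$. Under any arrangement of at most $k$ proxies, some group of $M^+(X,\theta)$ voters has a common nearest proxy. No candidate is within $\theta$ of the favorites of two of them, so that proxy needs at least $M^+(X,\theta)$ names. \qed

\end{document}
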